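\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\def\hbeta{\hat{\beta}}
\def\hSigma{\hat\Sigma}
\def\ini{\mathrm{in}}
\def\out{\mathrm{out}}
\def\ridge{\mathrm{ridge}}
\def\gf{\mathrm{gf}}
\def\Risk{\mathrm{Risk}}

\title{A Short Proof of the Relative Risk Bound for Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ali, Kolter, and Tibshirani that, in
least squares regression, stopping gradient flow at time $t$ costs at most a
factor of 1.6862 in risk over ridge regression with penalty $1/t$. The proof
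does not compute the risk of either estimator. In each principal direction,
gradient flow equals ridge times a deterministic factor $h \geq 1$. Multiplying
the target by $h$ can only increase the mean squared error of gradient flow,
and it turns that error into exactly $h^2$ times the error of ridge. The bound
$h \leq 1.2985$, previously found by numerical maximization, follows from one
derivative and one value of the exponential function. The argument covers
estimation risk, in-sample prediction risk, and Bayes out-of-sample prediction
risk, all with the original constant.
\end{abstract}

\section{INTRODUCTION}

Stopping an optimization algorithm early is a common substitute for penalizing
its objective. For least squares, the main theorem of \citet{ali2019} says how
little this substitution can cost: whatever the features and the signal, the
risk of gradient flow at time $t$ is at most 1.6862 times the risk of ridge
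regression at $\lambda = 1/t$.

Their proof first derives exact risk formulas, for both estimators and each
notion of risk, and then compares the bias and variance terms separately. The
constant comes from maximizing a function numerically over a half-line. In this
paper, we bypass the formulas by {\it moving the target}. Let $G$, $R$, and $b$
be the coordinates of gradient flow, ridge, and the signal along a principal
direction. Then $G = hR$ for a deterministic $h$, and $b$ lies between $\E G$
and $hb$. Therefore
\begin{equation}
\label{eq:idea}
\E (G-b)^2 \;\leq\; \E (G-hb)^2 \;=\; h^2\, \E (R-b)^2 .
\end{equation}
It remains only to bound $h$ and add over directions.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We deduce Theorems 1 and 2 of \citet{ali2019}, in full, from
  \eqref{eq:idea}. This dispenses with their risk formulas for gradient flow
  (Lemmas 5 and 6), the corresponding ridge and in-sample formulas, and their
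  matrix inequalities (Lemma 8).

\item We replace the numerical maximization in their Lemma 7 by a proof that
  can be checked by hand.

\item We obtain their Theorem 1 for an arbitrary noise covariance, since the
  proof never evaluates a variance.
\end{itemize}

\paragraph{Related Work.} The closest work is \citet{ali2019}. The statements,
the calibration, and the use of principal directions are taken from there, and
the two bounds in our Lemma \ref{lem:h} are equivalent to those in their Lemma
7. The description of early stopping and ridge as spectral filters is older
(see \citealt{yao2007}), and \citet{dhillon2013} compared principal components
regression to ridge one direction at a time. The ratio $h$ of the two filters
is not new either: \citet{ali2020} use it to bound the distance between
coefficient vectors, and \citet{sheng2022} use its analog for accelerated
flow. What we add is the comparison \eqref{eq:idea}, and the proof of the upper
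bound on $h$.

The later treatments of the constant 1.6862 that we know of rest on the
original argument. For example, \citet{hucker2025} extend the bound to
penalized gradient flow through an error decomposition and an appeal to the
same Lemma 7. \citet{paik2025} give an approach to early stopping that applies
beyond quadratic losses, but is less precise for least squares. The comparison
under optimal tuning (Theorem 3 of \citealt{ali2019}, sharpened by
\citealt{sheng2022}) is a separate result, which we do not revisit.

\paragraph{Outline.} Section \ref{sec:prelim} defines the estimators and risks.
Section \ref{sec:basic} identifies and bounds the factor $h$. Section
\ref{sec:bounds} proves the theorems, and Section \ref{sec:disc} discusses the
scope of the argument. No proof relies on a cited result.

\section{PRELIMINARIES}
\label{sec:prelim}

\subsection{Gradient Flow and Ridge}

Fix any matrix $X \in \R^{n \times p}$, and write $\hSigma = X^T X/n$. Given a
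response $y \in \R^n$, the gradient flow estimator $\hbeta^\gf(t)$ is the
solution at time $t \geq 0$ of
\begin{equation}
\label{eq:gf}
\dot\beta(t) = X^T y/n - \hSigma \beta(t), \qquad \beta(0) = 0,
\end{equation}
and the ridge estimator with penalty $\lambda > 0$ is determined by
\begin{equation}
\label{eq:ridge}
(\hSigma + \lambda I)\, \hbeta^\ridge(\lambda) = X^T y/n .
\end{equation}
When $t=0$, we read $\hbeta^\ridge(1/t)$ as its limit, $0$. Throughout,
$v_1,\ldots,v_p$ is an orthonormal basis of eigenvectors of $\hSigma$, with
eigenvalues $s_1,\ldots,s_p \geq 0$.

\subsection{Measures of Risk}

For a signal $\beta_0 \in \R^p$, we assume only that
\begin{equation}
\label{eq:model}
\E(y \,|\, \beta_0) = X\beta_0, \qquad
\E\big(\|y\|_2^2 \,\big|\, \beta_0\big) < \infty .
\end{equation}
The model of \citet{ali2019} is the special case
$\Cov(y \,|\, \beta_0) = \sigma^2 I$. The estimation risk and in-sample
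prediction risk of an estimator $\hbeta$ are
$$
\Risk(\hbeta;\beta_0) =
\E\big[\|\hbeta - \beta_0\|_2^2 \,\big|\, \beta_0\big], \qquad
\Risk^\ini(\hbeta;\beta_0) =
\frac{1}{n}\E\big[\|X(\hbeta - \beta_0)\|_2^2 \,\big|\, \beta_0\big].
$$
Their averages over a prior on $\beta_0$ are the corresponding Bayes risks.
Given a prior, and a test point $x_0$ independent of $(\beta_0,y)$ with
$\E(x_0 x_0^T) = \Sigma$, the Bayes out-of-sample prediction risk is
$$
\Risk^\out(\hbeta) = \E\big[(x_0^T \hbeta - x_0^T \beta_0)^2\big]
= \E\big[(\hbeta - \beta_0)^T \Sigma\, (\hbeta - \beta_0)\big].
$$

\section{BASIC COMPARISONS}
\label{sec:basic}

The two estimators are linked by the function
$$
h(x) = \frac{(1+x)(1-e^{-x})}{x} = 1 + \frac{1-(1+x)e^{-x}}{x}, \qquad x > 0.
$$

\begin{lemma}
\label{lem:coord}
Let $\hSigma v = sv$ and $t \geq 0$. Write $x = ts$, $G = v^T \hbeta^\gf(t)$,
and $R = v^T \hbeta^\ridge(1/t)$. If $x=0$, then $G=R=0$. Otherwise, with
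$z = v^T X^T y/(ns)$,
$$
G = (1-e^{-x})\, z, \qquad R = \frac{x}{1+x}\, z,
\qquad \text{and so} \qquad G = h(x) R.
$$
\end{lemma}

\begin{proof}
Both estimators vanish at $t=0$. For $t>0$, multiply \eqref{eq:gf} and
\eqref{eq:ridge} by $v^T$. If $s>0$, we get $\dot G = s(z-G)$ and
$(s+1/t)R = sz$, whose solutions are as stated. If $s=0$, then $Xv=0$, and we
get $\dot G = 0$ and $R=0$.
\end{proof}

\begin{lemma}
\label{lem:h}
For all $x>0$, we have $1 \leq h(x) \leq 1.2985$.
\end{lemma}

\begin{proof}
The lower bound is $1+x \leq e^x$. For the upper bound, take $a = 1.793$, for
which $6.0074 < e^a < 6.0076$,\footnote{The terms of the exponential series
through degree 10 sum to between $6.0074$ and $6.0075$. The last of them is
below $10^{-4}$, and each later term is less than half the preceding one.}
and set
$$
m = ae^{-a} < 0.2985, \qquad f(x) = (1+x)e^{-x} + mx .
$$
Then $f'(x) = ae^{-a} - xe^{-x}$. Since $xe^{-x}$ increases from $0$ on $[0,1]$
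and decreases thereafter, $f$ first rises, then falls until $x=a$, and then
rises again. Its minimum on $[0,\infty)$ is thus the smaller of
$$
f(0) = 1 \qquad \text{and} \qquad
f(a) = (1+a+a^2)e^{-a} = 6.007849\, e^{-a} > 1 .
$$
Hence $f \geq 1$, which says that $h \leq 1+m$.
\end{proof}

\section{RELATIVE RISK BOUNDS}
\label{sec:bounds}

\subsection{Relative Estimation Risk}

We can now prove Theorem 1 of \citet{ali2019}, under the weaker model
\eqref{eq:model}.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:model}, and let $t \geq 0$.
\begin{enumerate}[label=(\alph*), topsep=2pt, itemsep=2pt]
\item Every $\beta_0 \in \R^p$ satisfies
  $\Risk(\hbeta^\gf(t);\beta_0) \leq
  1.6862 \cdot \Risk(\hbeta^\ridge(1/t);\beta_0)$.
\item Under any prior, the Bayes risks satisfy the same inequality.
\item Both statements remain true with $\Risk^\ini$ in place of $\Risk$.
\end{enumerate}
\end{theorem}

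\begin{proof}
Condition on $\beta_0$. Take $v = v_i$ in Lemma \ref{lem:coord}, and put
$b = v^T \beta_0$. Suppose that $x>0$, and write $h = h(x)$. By
\eqref{eq:model}, $\E z = b$, so $\E G = (1-e^{-x})b$. As
$1-e^{-x} \leq 1 \leq h$, the point $b$ lies between $\E G$ and $hb$. The
quantity $\E(G-c)^2 = \Var(G) + (\E G - c)^2$ grows as $c$ moves away from
$\E G$. Hence, by Lemmas \ref{lem:coord} and \ref{lem:h},
\begin{equation}
\label{eq:key}
\E(G-b)^2 \leq \E(G-hb)^2 = h^2\, \E(R-b)^2 \leq 1.6862\; \E(R-b)^2 .
\end{equation}
The inequality between the two ends also holds when $x=0$, as then $G=R$.

For any vector $w$, we have $\|w\|_2^2 = \sum_i (v_i^T w)^2$ and
$\|Xw\|_2^2/n = \sum_i s_i (v_i^T w)^2$. Adding \eqref{eq:key} over $i$, with
weights $1$ or $s_i$, therefore gives the bound for $\Risk$ or $\Risk^\ini$.
Averaging over $\beta_0$ gives the Bayes versions.
\end{proof}

\begin{remark}
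The constant cannot be lowered to 1.6859. If $\beta_0 = 0$, $\hSigma = I$, and
$\Cov(y \,|\, \beta_0) = I$, then $\hbeta^\gf(t) = h(t)\, \hbeta^\ridge(1/t)$,
and the ratio of the risks is exactly $h(t)^2$. At $t = 1.793$, the estimate
$e^t > 6.0074$ gives $h(t)^2 > 1.298423^2 > 1.6859$.
\end{remark}

\subsection{Relative Prediction Risk}

Theorem 2 of \citet{ali2019} follows from \eqref{eq:key} with a third choice
of weights.

\begin{theorem}
\label{thm:out}
Assume \eqref{eq:model} with $\Cov(y \,|\, \beta_0) = \sigma^2 I$, and a prior
with $\E(\beta_0 \beta_0^T) = (r^2/p) I$, for constants $\sigma, r > 0$. Then
for every positive semidefinite $\Sigma$ and every $t \geq 0$,
$$
\Risk^\out(\hbeta^\gf(t)) \leq 1.6862 \cdot \Risk^\out(\hbeta^\ridge(1/t)).
$$
\end{theorem}

\begin{proof}
Let $b_i = v_i^T \beta_0$ and $\eta_i = (Xv_i)^T (y - X\beta_0)$. For
$i \neq j$, we have $v_i \perp v_j$ and $Xv_i \perp Xv_j$, so the moment
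assumptions give $\E(b_i b_j) = \E(\eta_i \eta_j) = \E(b_i \eta_j) = 0$. For
either estimator, Lemma \ref{lem:coord} shows that the error
$d_i = v_i^T(\hbeta - \beta_0)$ is a fixed linear combination of $b_i$ and
$\eta_i$. Thus $\E(d_i d_j) = 0$ for $i \neq j$, and
$$
\Risk^\out(\hbeta) = \sum_{i=1}^p (v_i^T \Sigma v_i)\, \E(d_i^2).
$$
Now average \eqref{eq:key} over $\beta_0$, and add with the nonnegative weights
$v_i^T \Sigma v_i$.
\end{proof}

\begin{remark}
Remark 8 of \citet{ali2019} asks whether this bound holds at a fixed $\beta_0$.
With $X$ and $\Sigma$ unrestricted, it fails for every constant. Take $t=1$,
$\hSigma = \mathrm{diag}(0,1)$, $\beta_0 = (M,-2M)^T$, and $\Sigma = ww^T$ with
$w = (1,1)^T$. As an estimator of $w^T\beta_0$, ridge is unbiased and has
variance independent of $M$, while gradient flow has bias $(2/e-1)M$. The ratio
of the risks diverges as $M \to \infty$. For positive results under additional
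assumptions on a random design, see \citet{wu2026}.
\end{remark}

\section{DISCUSSION}
\label{sec:disc}

We derived the relative risk bounds for gradient flow from a single comparison
in each principal direction. That comparison uses little about the estimators.
If $z$ is unbiased for $b$ and $0 < \rho \leq g \leq 1$, then moving the target
from $b$ to $(g/\rho)b$ shows that
$$
\E(gz-b)^2 \leq (g/\rho)^2\, \E(\rho z - b)^2 .
$$
So whenever one spectral filter with values in $(0,1]$ shrinks less than
another, its relative risk is at most the squared supremum of their ratio. For
gradient flow and ridge, this ratio is $h$.

\begin{thebibliography}{9}

\bibitem[Ali et~al.(2019)]{ali2019}
A.~Ali, J.~Z. Kolter, and R.~J. Tibshirani.
A continuous-time view of early stopping for least squares regression.
In {\it International Conference on Artificial Intelligence and Statistics},
PMLR 89:1370--1378, 2019. arXiv:1810.10082.

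\bibitem[Ali et~al.(2020)]{ali2020}
A.~Ali, E.~Dobriban, and R.~J. Tibshirani.
The implicit regularization of stochastic gradient flow for least squares.
In {\it International Conference on Machine Learning}, 2020. arXiv:2003.07802.

\bibitem[Dhillon et~al.(2013)]{dhillon2013}
P.~S. Dhillon, D.~P. Foster, S.~M. Kakade, and L.~H. Ungar.
A risk comparison of ordinary least squares vs ridge regression.
{\it Journal of Machine Learning Research}, 14:1505--1511, 2013.

\bibitem[Hucker et~al.(2025)]{hucker2025}
L.~Hucker, M.~Rei{\ss}, and T.~Stark.
Comparing regularisation paths of (conjugate) gradient estimators in ridge
regression. arXiv:2503.05542, 2025.

\bibitem[Paik et~al.(2025)]{paik2025}
S.~Paik, K.~Zhou, M.~Telgarsky, and R.~J. Tibshirani.
Basic inequalities for first-order optimization with applications to
statistical risk analysis. arXiv:2512.24999, 2025.

\bibitem[Sheng and Ali(2022)]{sheng2022}
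Y.~Sheng and A.~Ali.
Accelerated gradient flow: Risk, stability, and implicit regularization.
In {\it International Conference on Artificial Intelligence and Statistics},
2022. arXiv:2201.08311.

\bibitem[Wu et~al.(2026)]{wu2026}
J.~Wu, P.~L. Bartlett, S.~M. Kakade, J.~D. Lee, and B.~Yu.
Risk comparisons in linear regression: Implicit regularization dominates
explicit regularization. In {\it Conference on Learning Theory}, 2026.
arXiv:2509.17251.

\bibitem[Yao et~al.(2007)]{yao2007}
Y.~Yao, L.~Rosasco, and A.~Caponnetto.
On early stopping in gradient descent learning.
{\it Constructive Approximation}, 26(2):289--315, 2007.

\end{thebibliography}

\end{document}
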